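# One Set of Reports for Many Error Measures under Personalized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that aggregates locations under personalized local differential privacy (PLDP) collects its reports once, but is later judged by many error measures. The protocol of Chen et al. was designed for one of them, the maximum absolute error, and clusters its users accordingly. We ask whether a single set of reports can be nearly optimal for many measures at once.**

**We prove that it can, for every loss that sums nondecreasing functions of the absolute count errors. Let the safe regions be arbitrary and the privacy budgets at most 2. Then one unclustered bit per user can be decoded to match, in the worst case, the best fully interactive protocol built for the loss, up to absolute constant factors in the errors and in the loss. An explicit linear program gives the optimum up to such factors. For budgets of any size, unary reports at twice the budgets lose at most a factor 2 in the errors for convex losses of the errors. They lose at most a factor 5.01 in KL divergence when the safe regions come from a taxonomy. For one-round reports and unrestricted budgets, no multiple of the budgets below two gives a constant factor.**

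## I. Introduction

The same location data often serves many purposes. A navigation service cares about the worst error on any road, a planner about the total error over a city, and a retailer about the number of blocks that are badly miscounted. Each would like the collection to have been designed for its own measure. Yet collecting again spends more of the users' privacy.

Chen et al. [7] introduced *personalized local differential privacy* (PLDP), in which each user declares a safe region and a budget that protects her location inside it. Their count estimation protocol, PCEP, obtains one randomized bit from each user. Their framework clusters the users so as to reduce a bound on the maximum absolute error (MAE). Their experiments then show that the estimates are also good in KL divergence, for which they were not designed.

In this paper, we ask whether this reflects a general fact. *Can the server choose its error measure after the reports are in, and still do nearly as well as any protocol designed for that measure?*

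There are three obstacles. First, a competing protocol may cluster the users, question them repeatedly, and concentrate on the locations that its loss emphasizes. Second, locations compete for users. A user can make the count uncertain anywhere in her safe region, but she is in only one place, so the difficulties of the locations do not simply add up. Third, summing the reports is the wrong decoder, since a user with a large region adds noise to many counts and signal to one.

We handle all three by putting a price on each user. The prices separate the problem into one problem per location. Their linear programming dual yields a distribution of datasets that is hard for every protocol.

**Contributions.** All error guarantees below are worst-case over datasets.

- For arbitrary safe regions and budgets at most 2, we show that unclustered one-bit reports are optimal, up to absolute constants, for every sum of nondecreasing functions of the absolute count errors (Theorem 4.3). The decoder is explicit. Hence clustering and interaction gain at most constant factors for these losses.
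- Under the same assumptions, a linear program characterizes the optimal loss up to constants. We deduce a closed form for the $\ell_1$ error. We also obtain optimality for MAE targets of at least 1 at confidence at least $3/4$.
- For budgets of any size, we obtain small constants for convex losses, including KL divergence on a taxonomy, from reports at twice the budgets (Theorem 5.1). We show that one-round reports need this factor two (Theorem 5.2).

The constants in the first two items are large and not optimized. Range queries are not covered, and we report no experiments.

Section II discusses earlier work and Section III sets up the problem. Section IV gives the decoder and the matching lower bound. Section V treats convex losses and large budgets, and Section VI concludes.

## II. Related Work

**Universal Optimality.** In the centralized setting, one mechanism for a single count is optimal for all monotone losses, for both Bayesian [13] and minimax [16] consumers. Exact optimality of this kind is impossible for histograms [5]. In the local setting, the closest work is by Kairouz et al. [17]. They prove that randomized response dominates all interactive protocols when each user holds *one bit*, and they do not expect exact optimality for larger inputs. We use their result as Lemma 3.1 and obtain an approximate analogue for histograms over any domain.

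**Locally Private Histograms.** Optimal rates are known for particular losses, including $\ell_2$ [10] and $\ell_\infty$ [4], [6]. Ye and Barg [20] show that one scheme is asymptotically optimal for all $\ell_p$ losses with $1\le p\le2$, on a fixed domain and among non-interactive schemes. Acharya et al. [2] prove $\ell_p$ lower bounds for interactive protocols, using sparse product priors. Rohde and Steinberger [19] allow general losses for a single functional. The users in these works share a common domain.

**Personalized Privacy Models.** Acharya et al. [1] determine the sample complexity in total variation when the safe regions form a partition and the budget is common. Aliakbarpour et al. [3] give high-probability bounds for unequal budgets. We know of no earlier characterization for overlapping safe regions, or of one covering all monotone per-location losses even under ordinary local privacy.

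**Borrowed Techniques.** Our decoder combines linear estimators obtained from a modulus of continuity [8] by intersecting confidence intervals [15], [18]. Our hard distributions follow the rounding of allocation programs by independent requests and contention resolution [12].

## III. Preliminaries and Problem Formulation

### A. Personalized Local Differential Privacy

The universe $\mathcal L$ has $d$ locations, which we also call cells. Each of $n\ge1$ users has a public safe region $\tau_i\subseteq\mathcal L$, a public budget $\epsilon_i>0$, and a private location $x_i\in\tau_i$. Users with $|\tau_i|=1$ are known to the server, so we set them aside and assume $|\tau_i|\ge2$. Write
$$N_l=\{i:l\in\tau_i\},\qquad x_{il}=\mathbf 1[x_i=l],\qquad s_l=\sum_i x_{il}.$$

A *protocol* may use public coins and any number of rounds. Each user's messages depend on her location, her private coins and the earlier messages. The transcript $t$ includes the server's estimates $\hat s_l$.

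*Definition 3.1 (PLDP [7]):* A protocol satisfies PLDP if $P(t\mid x)\le e^{\epsilon_i}P(t\mid x')$ whenever $x$ and $x'$ differ only in the location of user $i$ within $\tau_i$.

We write proofs for discrete transcripts; for continuous messages, read densities. Grouping the probabilities of the messages by sender gives, for every possible transcript,
$$P(t\mid x)=\prod_i f_i(t,x_i),\qquad 0<f_i(t,l)\le e^{\epsilon_i}f_i(t,l')\quad(l,l'\in\tau_i).\tag{1}$$

An *$\epsilon$-randomized response* of a bit flips it with probability $1/(1+e^\epsilon)$.

*Lemma 3.1 (Simulation [17]):* Fix a PLDP protocol and two locations $x_i^0,x_i^1\in\tau_i$ for each user. There is a randomized map that, for every $b\in\{0,1\}^n$, turns independent $\epsilon_i$-randomized responses of the bits $b_i$ into a transcript of the protocol on $(x_i^{b_i})_i$.

*Proof:* Let $R_i(y\mid b)$ be the randomized response channel. By (1), we can write $f_i(t,x_i^b)=\sum_yR_i(y\mid b)k_i(t,y)$ with $k_i\ge0$. Thus $K(t\mid y)=\prod_ik_i(t,y_i)$ reproduces the transcript probabilities. The invertible stochastic matrix $\bigotimes_iR_i$ maps the function $y\mapsto\sum_tK(t\mid y)$ to the constant 1. That function is therefore 1, so $K$ is a randomized map. ■

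### B. One-Bit Reports

The server sends user $i$ a uniform row $r_i\in\{\pm1\}^{\tau_i}$. She returns $z_i$, an $\epsilon_i$-randomized response of the sign $r_{i,x_i}$. This is the local randomizer of PCEP [4], [7], with a fresh row for every user and no clustering. It satisfies PLDP for every choice of row. Put
$$y_{il}=\coth(\epsilon_i/2)\,r_{il}z_i .$$
For fixed $l$, these variables are independent and $\mathbb Ey_{il}=x_{il}$. If $\epsilon_i\le2$, then $|y_{il}|\le3/\epsilon_i$.

### C. Problem Definition

A *monotone loss* $\varphi$ assigns to each cell a nondecreasing function $\varphi_l:[0,\infty)\to[0,\infty)$ with $\varphi_l(0)=0$. The *risk* of a protocol is
$$\max_x\ \sum_l\mathbb E\,\varphi_l(|\hat s_l-s_l|).$$
Examples are weighted $\ell_p^p$ errors for all $p>0$, and the number of cells whose error exceeds a tolerance of their own. We write $\varphi[c]$ for the loss with functions $u\mapsto\varphi_l(cu)$.

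Let $\mathrm{OPT}(\varphi)$ be the infimum of the risk over all PLDP protocols. Let $\mathrm{BIT}(\varphi)$ be its infimum over decoders of the one-bit reports. Our problem is as follows: *bound $\mathrm{BIT}$ in terms of $\mathrm{OPT}$, uniformly over all privacy specifications and all monotone losses.*

## IV. Our Decoding Framework

Throughout this section, $\epsilon_i\le2$ for all users. This includes every budget used in the experiments of [7].

### A. Pricing the Users

A *clump* at $l$ is a vector $a\in[0,1]^{N_l}$ whose size $|a|=\sum_ia_i$ is a positive integer. Its *visibility* is $I(a)=\sum_i\epsilon_i^2a_i^2$. One should think of moving user $i$ into $l$ with probability proportional to $a_i$. The visibility bounds the evidence that this leaves in a transcript.

*Definition 4.1 (Pricing Program):* $V(\varphi)$ is the minimum of $\sum_i\lambda_i+\sum_lv_l$ over $\lambda,v\ge0$ subject to
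$$\varphi_l(|a|)\le\lambda\cdot a+v_le^{I(a)}\qquad\text{for every cell }l\text{ and every clump }a\text{ at }l.\tag{2}$$

Thus a costly clump must either use expensive users or be easy to see.

### B. Priced Count Decoder

Fix a cell $l$. For $j\ge1$ and $w\in\mathbb R^{N_l}$, define
$$u_j=v_le^j,\qquad K_j=\{a\in[0,1]^{N_l}:\lambda\cdot a\le u_j\},\qquad \omega_j=\max\{|a|:a\in K_j,\ I(a)\le j\},$$
$$B_j(w)=\max_{a\in K_j}(\mathbf 1-w)\cdot a,\qquad\sigma(w)=\Big(\sum_iw_i^2/\epsilon_i^2\Big)^{1/2}.$$
Level $j$ of Algorithm 1 supposes that the users present at $l$ have total price at most $u_j$. Under that supposition, $B_j$ bounds the bias of a weighted sum of reports and $\sigma$ bounds its noise.

**Algorithm 1** Priced count decoder for cell $l$

**Input:** Prices $\lambda$, a value $v_l>0$, and $y=(y_{il})_{i\in N_l}$
**Output:** Estimate $T_l$

1. Let $m$ be the first level with $\omega_m=|N_l|$, and set $J_m=\{0,\dots,|N_l|\}$.
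2. For each $j<m$, choose $w\in[0,1]^{N_l}$ minimizing $B_j(w)+\sqrt j\,\sigma(w)$. Let $J_j$ be the set of integers in
$$\big[\,w\cdot y-6\sqrt j\,\sigma(w),\ \ w\cdot y+6\sqrt j\,\sigma(w)+B_j(w)\,\big].$$
3. Find the smallest $k$ for which $J_k\cap\dots\cap J_m$ is nonempty, and return one of its elements.

*Theorem 4.1:* If $(\lambda,v)$ is feasible for $\varphi[24]$ and $v_l>0$, then on every dataset
$$\mathbb E\,\varphi_l(|T_l-s_l|)\le200\Big(v_l+\sum_i\lambda_ix_{il}\Big).$$
Consequently $\mathrm{BIT}(\varphi)\le200\,V(\varphi[24])$.

*Proof:* We first bound the diameter of $J_j$. The ellipsoid $\{I\le j\}$ has support function $\sqrt j\,\sigma$, and its interior meets $K_j$. The formula for the support function of an intersection gives
$$\omega_j=\min_{w\in\mathbb R^{N_l}}\big(B_j(w)+\sqrt j\,\sigma(w)\big).$$
Clipping $w$ to $[0,1]$ increases neither term, because $K_j$ is closed under lowering coordinates toward zero. Hence $J_j$ has diameter at most $12\omega_j$, also for $j=m$.

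Next we show that an error within $J_j$ costs at most $33u_j$. If $\omega_j<1/12$, then $J_j$ has at most one element and the cost is zero. Otherwise, rescale a vector attaining $\omega_j$ to a clump $a$ of size $\max(1,\lfloor\omega_j\rfloor)$. The scaling factor is at most 12, so $\lambda\cdot a\le12u_j$. Also $I(a)\le j$ if $\omega_j\ge1$, and $I(a)\le4$ if not. By (2),
$$\varphi_l(12\omega_j)\le\varphi_l(24|a|)\le12u_j+v_le^{j+3}\le33u_j.$$

Let $\Lambda=\sum_i\lambda_ix_{il}$, and let $j_0$ be the first level with $\Lambda\le u_{j_0}$. Then $j_0\le m$ and $u_{j_0}\le e(v_l+\Lambda)$. For $j_0\le j<m$, the vector $(x_{il})_i$ lies in $K_j$, so $0\le s_l-\mathbb E[w\cdot y]\le B_j(w)$. By Hoeffding's inequality, $J_j$ misses $s_l$ with probability at most $2e^{-2j}$.

Let $j^*\ge j_0$ be the first level from which all the sets contain $s_l$. Both $T_l$ and $s_l$ lie in $J_{j^*}$. For $j>j_0$, the event $j^*=j$ requires $J_{j-1}$ to miss $s_l$. The expected loss is therefore at most
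$$33u_{j_0}+\sum_{j\ge2}33v_le^j\cdot2e^{-2(j-1)}\le200(v_l+\Lambda).$$
Finally, we sum over cells. Each user is in exactly one cell, so her price is paid once. Any zero value $v_l$ can be raised by an arbitrarily small amount. ■

**Complexity.** The pricing program has $n+d$ variables. For each cell and each of at most $n$ sizes, finding a violated constraint is a convex minimization. Algorithm 1 solves convex programs at no more than $1+\max\{4|N_l|,\ln(\sum_i\lambda_i/v_l)\}$ levels. None of these computations depends on the reports.

### C. Limits of Interactive Protocols

Fix a PLDP protocol, a clump $a$ at $l$, a dataset $x^0$, and an alternative location $x_i^1\in\tau_i$ for each $i\in N_l$. Under $P_0$, the protocol runs on $x^0$. Under $P_a$, each $i\in N_l$ first *switches* to $x_i^1$, independently with probability $a_i/2$.

*Lemma 4.1:* For every set $E$ of transcripts,
$$P_a(E)^2\le e^{I(a)}P_0(E).\tag{3}$$
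If $F\subseteq N_l$ has $\sum_{i\in F}a_i\ge|a|/4$, and $Z$ counts the users in $F$ who switch, then
$$P_a(E^c,\ Z>|a|/120)+e^{I(a)}P_0(E)\ge1/250.\tag{4}$$

*Proof:* By Lemma 3.1, the transcript is a post-processing of randomized responses of the switching bits. For user $i$, the $\chi^2$-divergence of this response under $P_a$ from its law under $P_0$ equals $a_i^2\sinh^2(\epsilon_i/2)\le a_i^2\epsilon_i^2$. The likelihood ratio of the transcript therefore has second moment at most $e^{I(a)}$ under $P_0$. Cauchy–Schwarz gives (3).

By (1), the switching bits remain independent given any transcript, and user $i$ has switched with conditional probability at least $e^{-2}a_i/2$. So $Z$ has conditional mean $\mu\ge|a|/60\ge1/60$, and conditional second moment at most $\mu+\mu^2$. The Paley–Zygmund inequality gives $Z>\mu/2$ with conditional probability at least $1/244$. With $z=P_a(E)$, the left side of (4) is at least $(1-z)/244+z^2\ge1/250$. ■

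*Theorem 4.2:* For every monotone loss, $V(\varphi[1/240])\le3000\,\mathrm{OPT}(\varphi)$.

*Proof:* Let $0\le V'<V(\varphi[1/240])$. Every point of the compact set $\{\lambda,v\ge0:\sum\lambda_i+\sum v_l\le V'\}$ violates a constraint. Violation is an open condition, so finitely many constraints exclude the whole set. By linear programming duality, there are finitely supported weights $\pi_l(a)\ge0$ on clumps with
$$\sum_a\pi_l(a)e^{I(a)}\le1\ \ \forall l,\qquad\sum_{l,a}\pi_l(a)a_i\le1\ \ \forall i,\qquad\sum_{l,a}\pi_l(a)\varphi_l(|a|/240)>V'.\tag{5}$$

We build a random dataset in three steps.

1. Each cell $l$ independently picks the clump $a$ with probability $\pi_l(a)/2$. With the remaining probability, at least $1/2$, it picks nothing.
2. A cell that picked $a$ *requests* each user $i$ independently with probability $a_i/2$.
3. Each user draws an independent uniform *home* in $\tau_i$. If exactly one cell requests her, she goes there. Otherwise she goes home.

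Fix $l$, and condition on the homes and on the requests of all other cells. Let $x^0$ be the dataset if $l$ requests nobody, and let $x_i^1$ be the location of user $i$ if $l$ requests her. The events that $l$ picks nothing or picks $a$ then give exactly $P_0$ and $P_a$.

Let $F$ consist of the users in $N_l$ whose home is not $l$ and whom no other cell requests. A request from $l$ brings any user of $F$ into $l$, and never takes a user out of $l$. Hence $s_l\ge s_l(x^0)+Z$.

By (5), each user receives at most $1/4$ requests in expectation. So each $i\in N_l$ belongs to $F$ with probability at least $\frac12\cdot\frac34=\frac38$. Since $\sum_{i\in F}a_i\le|a|$, it follows that $\sum_{i\in F}a_i\ge|a|/4$ with probability at least $1/6$.

In that case, apply (4) to $E=\{\hat s_l\ge s_l(x^0)+|a|/240\}$. Each of the two events in (4) forces an error of at least $|a|/240$ at $l$. Let $L_0$ and $L_a$ be the expected losses at $l$ given that $l$ picks nothing or picks $a$. Removing the conditioning, we obtain
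$$L_a+e^{I(a)}L_0\ge\varphi_l(|a|/240)/1500.$$
By the first inequality in (5), the expected loss at $l$ is at least
$$\tfrac12L_0+\tfrac12\sum_a\pi_l(a)L_a\ \ge\ \tfrac12\sum_a\pi_l(a)\big(e^{I(a)}L_0+L_a\big)\ \ge\ \frac1{3000}\sum_a\pi_l(a)\varphi_l(|a|/240).$$
Summing over $l$ shows that the risk exceeds $V'/3000$. ■

### D. Putting Things Together

Theorems 4.1 and 4.2 give our main result.

*Theorem 4.3:* For all safe regions, all budgets $\epsilon_i\le2$ and every monotone loss,
$$\mathrm{BIT}(\varphi[1/5760])\le6\cdot10^5\,\mathrm{OPT}(\varphi).$$
Moreover,
$$\frac{V(\varphi[1/240])}{3000}\le\mathrm{OPT}(\varphi)\le\mathrm{BIT}(\varphi)\le200\,V(\varphi[24]).$$

Every way of clustering the users yields a PLDP protocol, so this also bounds what clustering can gain. We now apply the framework to specific measures.

**Maximum Absolute Error.** The MAE is not a sum over cells, but the same reports serve it.

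*Corollary 4.1:* Let $\epsilon_i\le2$, $\alpha\ge1$ and $0<\beta\le1/4$. Suppose some PLDP protocol has MAE at most $\alpha$ with probability at least $1-\beta$ on every dataset. Then a decoder of the one-bit reports has MAE at most $40000\alpha$ with the same guarantee.

*Proof:* Let $I_l(k)$ be the least visibility of a clump of size $k$ at $l$, or $\infty$ if there is none. Put $H(k)=\sum_le^{-I_l(k)}$ and $k=\lceil400\alpha\rceil$. Let $x^0$ consist of independent uniform homes. Let $E_l$ be the event that $l$ is the only cell with $\hat s_l>s_l(x^0)+\alpha$. These events are disjoint, and each is a failure under $P_0$. So $\sum_lP_0(E_l)\le\beta$.

Take a least visible clump $a$ of size $k$ at $l$, and let switching users move to $l$. The number of new arrivals is a sum of independent indicators with mean at least $100\alpha$. By Chebyshev's inequality, it exceeds $2\alpha$ with probability at least $0.96$. The other counts only decrease, so $E_l$ occurs whenever the protocol also succeeds. Thus $P_a(E_l)\ge0.71$. Averaging (3) over the homes gives $P_0(E_l)\ge e^{-I_l(k)}/2$, and hence $H(k)\le2\beta$.

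Scaling a clump shows that $I_l(4k)\ge16I_l(k)$. Therefore $H(4k)\le(2\beta)^{16}\le2^{-14}\beta$. For $\varphi_l(u)=\mathbf 1[u\ge96k]$, the point $\lambda=0$, $v_l=e^{-I_l(4k)}$ is feasible for $\varphi[24]$. By Theorem 4.1, some decoder has an expected number of cells with error at least $96k$ that is below $\beta$. ■

**Total Error.** For the $\ell_1$ error, it suffices to divide the users into those who are summed and those who are ignored.

*Corollary 4.2:* For $\epsilon_i\le2$, the optimal expected $\ell_1$ error is within absolute constant factors of
$$G=\min_{K\subseteq[n]}\Big\{n-|K|+\sum_l\Big(\sum_{i\in K\cap N_l}\epsilon_i^{-2}\Big)^{1/2}\Big\}.$$

*Proof:* Summing $y_{il}$ over a minimizing set $K$ gives error at most $3G$. Conversely, let $(\lambda,v)$ be feasible for $\varphi_l(u)=u$. Put $K_0=\{i:\lambda_i\le1/2\}$, so that $n-|K_0|\le2\sum_i\lambda_i$.

For each cell with $K_0\cap N_l\ne\emptyset$, set $a_i=\min(1,\theta/\epsilon_i^2)$ on $K_0\cap N_l$ and zero elsewhere. Choose $\theta$ so that $I(a)=4$; if this is impossible, take all these $a_i$ equal to 1. In both cases $|a|\ge1$. Applying (2) to $a$, scaled down to size $\lfloor|a|\rfloor$, gives $|a|\le4e^4v_l$.

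At most $|a|$ users have $a_i=1$. If any other users remain in $K_0\cap N_l$, then $4=I(a)\le\theta|a|$, so their values $\epsilon_i^{-2}$ sum to at most $|a|/\theta\le|a|^2/4$. Remove from $K_0$ every user who has $a_i=1$ at some cell. This gives $G\le2\sum_i\lambda_i+6e^4\sum_lv_l$, and Theorem 4.2 completes the proof. ■

The function of $K$ above is submodular, so it can be minimized in polynomial time.

*Example 4.1:* Let all budgets be 1. Split $\mathcal L$ into two-cell regions with $m\ge1$ users each, and add $M$ users whose safe region is $\mathcal L$. The optimal $\ell_1$ error is $\Theta(d\sqrt m+\min\{M,d\sqrt M\})$. When $M\le d^2$, it is attained by ignoring the $M$ cautious users.

**Ordinary Local Privacy.** The program also determines logarithmic factors. The following rate is that of the Gaussian sequence model over an $\ell_1$ ball [9]. Here it holds for fully interactive protocols, with no relation assumed between $n$ and $d$.

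*Corollary 4.3:* Let $\tau_i=\mathcal L$ and $\epsilon_i=\epsilon\le2$ for all $i$. Put $\sigma=\sqrt n/\epsilon$ and $h=\min\{n,\sigma\sqrt{\ln(e+d\sigma/n)}\}$. For fixed $p\ge1$, the optimal expected $\ell_p^p$ error is $\Theta(\min\{d\sigma^p,nh^{p-1}\})$.

*Proof:* A clump of size $k$ has $I(a)\ge k^2/\sigma^2$, with equality when it is uniform. For a suitable constant $C_p$, one feasible point is $\lambda=0$, $v_l=C_p\sigma^p$. Another is $\lambda_i=(2h)^{p-1}$, with $v_l=C_p\sigma^{p-1}n/d$ if $h<n$ and $v_l=0$ otherwise. These give the upper bound.

Averaging (2) over the cells for uniform clumps gives $V\ge\min\{nk^{p-1},dk^pe^{-k^2/\sigma^2}\}$. Take $k=\lceil h/2\rceil$. Since $\sigma\ge1/2$, the second term is $\Omega(dh^pe^{-h^2/(2\sigma^2)})$. If $\sigma\ge n$, this is $\Omega(n^p)$. Otherwise $h\ge\sigma$, and it is $\Omega(\min\{d\sigma,n\}h^{p-1})$. ■

## V. Convex Losses and Large Budgets

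We now allow arbitrary budgets, and losses $\varphi_l(s,t)\ge0$ that depend on both the true count $s$ and the estimate $t$.

### A. Doubling the Budgets Suffices

Say that the server holds *cell responses* if, for each cell $l$, it has $\epsilon_i$-randomized responses of the bits $x_{il}$ that are independent over $i\in N_l$. There are two ways to obtain them.

- *Unary reports.* User $i$ randomizes each of her bits separately, as in basic RAPPOR [11]. This satisfies PLDP with budget $2\epsilon_i$.
- *One-bit reports.* Use a budget $\epsilon_i'$ with $e^{\epsilon_i}=1+\tanh(\epsilon_i'/2)$, when one exists. If $y_{il}>0$, output 1 with probability $2/(1+e^{\epsilon_i})$, and in all other cases output 0. For small budgets, $\epsilon_i'$ is about $2\epsilon_i$.

*Theorem 5.1:* Let $\Pi$ be a PLDP protocol with budgets $\epsilon_i$ and bounded estimates. Let $R$ be its worst-case expected total loss, and let $\eta>0$. The cell responses have decoders $T$ with the following guarantees.

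(a) If the locations are independent with known priors, then for arbitrary losses $T$ has the same expected loss as $\Pi$.

(b) If $\varphi_l(s,t)=\psi_l(t-s)$ with $\psi_l$ convex on $\mathbb R$, then on every dataset
$$\sum_l\mathbb E\,\psi_l\big((T_l-s_l)/2\big)\le R+\eta.$$

(c) Suppose any two safe regions are nested or disjoint, $\Pi$ has positive estimates, and each $\varphi_l$ is jointly convex on $[0,\infty)\times(0,\infty)$. Then, with $c=1-1/e$, on every dataset
$$\sum_l\mathbb E\,\varphi_l(cs_l,cT_l)\le2R+\eta.$$

*Proof:* For (a), fix $l$. Draw $x_i^0$ from the prior of user $i$ conditioned on avoiding $l$, or arbitrarily if that has probability zero. Put $x_i^1=l$ for $i\in N_l$. By Lemma 3.1, the server can simulate $\Pi$ on a dataset that has the prior's law and the true count at $l$. It outputs the simulated $\hat s_l$.

For (b) and (c), the expected loss is convex in the decoder and there are finitely many datasets. By the minimax theorem, it suffices to achieve $R$, respectively $2R$, on average over an arbitrary distribution $\mu$ on datasets. The difficulty is that $\mu$ may correlate the users.

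*Requests.* Each cell $l$ independently draws a dataset from $\mu$ and requests the set $S_l$ of users located at $l$ in it. User $i$ is thus requested by the cells of $\tau_i$ independently, with probabilities $q_{il}$ that sum to 1. Put
$$P_i=\prod_{l\in\tau_i}(1-q_{il})\le(1-1/|\tau_i|)^{|\tau_i|}.$$
We use the fair contention resolution rule of Feige and Vondrák [12]. For independent requests whose probabilities sum to 1, it selects a requester whenever there is one, and each cell wins with probability exactly $1-P_i$ conditional on requesting. We apply it to each user, with fresh coins, and complete it to a dataset $x'$ such that
$$\Pr[x_i'=l\mid S_l]=\kappa\,\mathbf 1[i\in S_l]+\gamma_{il}\tag{6}$$
for constants $\gamma_{il}$.

For (b), send an unrequested user to $l$ with probability $(1-q_{il})/(|\tau_i|-1)$. She then ends at $l$ with probability $1-P_i$ if $l$ requests her, and $P_i/(|\tau_i|-1)$ if it does not. The difference is at least $1-(1-1/|\tau_i|)^{|\tau_i|-1}\ge1/2$. By sending her to a fixed location with a suitable independent probability, we make the difference exactly $\kappa=1/2$.

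For (c), color the cells with two colors so that every safe region contains both. This is possible because the minimal regions are disjoint and have at least two cells. We treat one color at a time. An unrequested user goes to a cell of the other color in her region. So does any user, with a suitable independent probability. Since $1-P_i\ge c$, this gives (6) with $\kappa=c$ and $\gamma_{il}=0$ for all cells of the current color.

*Decoding.* Fix $l$. When the true dataset has law $\mu$, the set of users at $l$ has the law of $S_l$, so we identify the two. The server draws the other cells' requests and all the coins itself. Each $x_i'$ is then a known function of the bit $x_{il}$. By Lemma 3.1, the server can generate the estimate $\hat s_l$ of $\Pi$ on $x'$ from the cell responses.

Let $A_l$ be the mean of this estimate over the server's randomness, and put $\gamma_l=\sum_i\gamma_{il}$. That randomness is independent of $S_l$ and of the responses. Given both, (6) shows that the pair $(s_l(x'),\hat s_l)$ has mean $(\kappa s_l+\gamma_l,A_l)$. Jensen's inequality gives
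$$\mathbb E\,\varphi_l(\kappa s_l+\gamma_l,A_l)\le\mathbb E\,\varphi_l(s_l(x'),\hat s_l).$$
The law of $x'$ is the same for all cells under consideration, so the right sides sum to at most $R$. We take $T_l=(A_l-\gamma_l)/\kappa$. In (c), each color contributes at most $R$. ■

Unlike Algorithm 1, the decoders in (b) and (c) are not claimed to be efficient.

*Corollary 5.1:* Let the safe regions be nodes of a taxonomy, with single cells allowed. For any PLDP protocol with budgets $\epsilon_i$, the cell responses have a decoder whose worst-case expected $\mathrm{KL}(\text{true}\,\|\,\text{estimate})$ is at most $5.01$ times that of the protocol.

*Proof:* Let $b_l$ count the known users at $l$, and let $D(s,t)=s\ln(s/t)-s+t$. Use the jointly convex loss
$$\varphi_l(s,t)=D(b_l+s,b_l+t)=\int_t^s\frac{s-z}{b_l+z}\,dz.$$
The integral shows that $\varphi_l(cs,ct)\ge c^2\varphi_l(s,t)$, and $2/c^2<5.01$.

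If the estimated counts have the correct total, then the sum of $D$ over cells is that total times the KL divergence. Raising the protocol's estimated counts to just above $b_l$ increases this sum by an arbitrarily small amount at most. Normalizing the decoder's output to the correct total does not increase it. Theorem 5.1(c) now applies. ■

### B. Doubling Is Necessary

Suppose only the squared error at one cell matters. A protocol that knows the cell can apply $\epsilon$-randomized response to it and obtain mean squared error $n/(4\sinh^2(\epsilon/2))$. Reports collected without that knowledge need twice the budget to match it.

*Theorem 5.2:* Let $\tau_i=\mathcal L$ for all $i$, and fix $\epsilon'>0$. For any one-round reports with budget $\epsilon'$, there is a cell at which every decoder has worst-case mean squared error at least
$$(1-o(1))\,\frac{n}{4\sinh^2(\epsilon'/4)}\qquad(n,d\to\infty).$$

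*Proof:* Fix the public coins and a cell $l$. Draw $\theta$ from a smooth density on $[\frac12-\delta,\frac12+\delta]$ that vanishes at the endpoints and has finite Fisher information $J_\delta$. Each user is independently at $l$ with probability $\theta$, and otherwise uniform on the other cells.

Let $A$ and $B$ be the laws of a user's report in these two cases. Put $M=\theta A+(1-\theta)B$ and $F(\theta)=\sum_y(A-B)^2/M$. Given $\theta$ and her report, she is at $l$ with probability $\rho=\theta A/M$. Direct calculation gives, for fixed $\theta$,
$$\mathbb E\,\partial_\theta\rho=\sum_y\frac{AB}M=1-\theta(1-\theta)F(\theta),\qquad\mathbb E\,\rho(1-\rho)=\theta(1-\theta)\,\mathbb E\,\partial_\theta\rho.$$

The mean squared error of an estimate $T\in[0,n]$ equals $\mathbb E\sum_i\rho_i(1-\rho_i)+\mathbb E(T-\sum_i\rho_i)^2$. We bound the second term by the van Trees argument [14]. Let $S$ be the derivative in $\theta$ of the joint log-density of $\theta$ and the reports. Let $\bar F$ be the average of $F$ over users and over $\theta$. Integration by parts gives $\mathbb E[(T-\sum_i\rho_i)S]=\mathbb E\sum_i\partial_\theta\rho_i$, while $\mathbb ES^2=J_\delta+n\bar F$. With $g=\max\{1-\bar F/4,0\}$, Cauchy–Schwarz yields
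$$\frac1n\,\mathbb E(T-s_l)^2\ge\Big(\frac14-\delta^2\Big)g+\frac{g^2}{\bar F+J_\delta/n}.\tag{7}$$

The right side is convex and nonincreasing in $\bar F$. We may therefore average over the cells and the public coins. Since $F(\theta)\le F(\frac12)/(1-2\delta)$, it remains to bound the average over $l$ of $F(\frac12)=2\sum_y(A-B)^2/(A+B)$ for one user.

Replace $B$ by the mean $\bar Q$ of her report laws over all cells. This changes $F(\frac12)$ by at most $12/d$, because each summand is 6-Lipschitz in $B$ and $\|B-\bar Q\|_1\le2/d$. For each report $y$, the ratios $u=A(y)/\bar Q(y)$ average to 1 over $l$. They lie in an interval $[e^{-\xi},e^{\zeta}]$ with $\xi,\zeta\ge0$ and $\xi+\zeta\le\epsilon'$. The function $2(u-1)^2/(u+1)$ is convex, so its average is at most the value at 1 of its chord over this interval. That value is
$$4\tanh(\xi/2)\tanh(\zeta/2)\le4\tanh^2(\epsilon'/4).$$
Letting $n,d\to\infty$ and then $\delta\to0$, the bound (7) becomes $1/(4\sinh^2(\epsilon'/4))$. ■

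If $\epsilon'=\chi\epsilon$ with $\chi<2$, the ratio $\sinh^2(\epsilon/2)/\sinh^2(\epsilon'/4)$ is unbounded as $\epsilon\to\infty$. So no smaller multiple of the budgets gives Theorem 5.1(b) from one-round reports, even with a larger constant. For the same reason, Theorem 4.3 needs an upper bound on the budgets.

## VI. Conclusion

For budgets at most 2, a server under PLDP need not know its monotone per-location loss when it collects the data. One unclustered bit per user is within constants of every interactive protocol, and the loss and the overlap of the safe regions enter only through prices used in decoding. For larger budgets and convex losses of the errors, doubling the budgets suffices and is in general necessary in one round. We have not determined the best constants in Theorem 4.3. It also remains open to characterize the cost of postponing the choice of loss for range queries.
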